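# Robust Low-Rank Matrix Estimation with Heavy-Tailed Covariates: Optimal Rate under Two Moments and Pivotal Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The rank matrix lasso of Cui, Shi, Zhong and Zou (2023) estimates an $m_1\times m_2$ matrix of rank $r$ with squared error of order $r(m_1+m_2)/n$. It tolerates heavy-tailed errors, but its guarantee for matrix regression requires sub-Gaussian covariates. We obtain the same rate, from the same order of sample size, when the covariates have only bounded second moments and satisfy a small-ball condition. Their entries may be dependent, the error distribution is arbitrary, and no logarithmic factor is lost. The estimator standardizes the nuclear norm by two empirical second-moment matrices. It remains a convex program with a pivotal tuning parameter. We also show that the original estimator can fail under these assumptions. The main tool is a new self-normalized inequality for sums of independent random matrices, which has no dimensional logarithm even when the number of summands is proportional to the dimension.

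**Keywords:** heavy-tailed covariates, low-rank matrix, non-backtracking operator, rank regression, self-normalization, tuning parameter selection

## 1. Introduction

Many low-rank estimation problems take the form of the matrix regression model
$$y_i=\langle X_i,A_0\rangle+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
where $A_0\in\mathbb R^{m_1\times m_2}$ is nearly of rank $r$. Write $M=m_1+m_2$. With sub-Gaussian covariates and errors, nuclear-norm penalized least squares has squared Frobenius error of order $rM/n$ once $n\gtrsim rM$ (Negahban and Wainwright, 2011). This order is minimax optimal for Gaussian data (Candès and Plan, 2011).

Heavy-tailed errors can be handled without changing this rate. Fan et al. (2021) truncate the responses under a moment condition. Cui et al. (2023), building on Wang et al. (2020), use the Wilcoxon loss, which needs no moments of the errors and has a tuning parameter that can be simulated. For matrix regression, both papers assume sub-Gaussian covariates. Cui et al. (2023, Section 6) ask whether their method can be extended to covariates satisfying only moment conditions.

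The available results for such covariates are weaker in several respects. Merad and Gaïffas (2023) give efficient algorithms with nearly optimal rates, analyzed under fourth moments of the covariates, second moments of the response and a known bound on the rank. Kabanava et al. (2016) and Huang and Li (2026) obtain the optimal sample size for designs built from independent entries with four, or slightly more than four, moments. They treat the noise as a deterministic perturbation, so their error bounds do not decay with $n$.

A central obstacle is the operator norm of the gradient at $A_0$. Bounds of matrix Bernstein type, including their robust versions (Minsker, 2018), lose a factor $\log M$ in squared error. The inequalities of Brailovskaya and van Handel (2024), applied to matrix completion by Liu and Weng (2024), can remove this factor. For covariates with operator norm of order $M$, however, they do so only when $n\gtrsim M\log^4M$.

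This paper gives the optimal rate throughout the range $n\gtrsim rM$. The contributions are as follows.

1. **Method.** We introduce the standardized rank matrix lasso. It is a convex program, it is tuned by simulation, and it uses no knowledge of the rank or the error distribution.
2. **Statistical theory.** We extend Theorem 6 of Cui et al. (2023) from sub-Gaussian covariates to covariates with two moments, and remove its conditions on the error density. To our knowledge, no convex estimator was known to attain this rate in such generality. The original estimator does not attain it.
3. **Probability.** We prove a self-normalized matrix inequality under a covariance bound and a Frobenius-norm bound alone.

Section 2 describes the method, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

**Notations.** We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the Frobenius, operator and nuclear norms, and $\preceq$ for the semidefinite order. Let $m=\min(m_1,m_2)$, and let $\sigma_j(A)$ be the $j$-th largest singular value of $A$. The sub-Gaussian norm $\|x\|_{\psi_2}$ is the least $t$ such that $\mathbb E\exp\{(v^\top x)^2/t^2\}\le2$ for all unit $v$. We put $\chi_b(x)=\max\{-b,\min(x,b)\}$. The variables $a_i$ are independent Rademacher signs, independent of the data.

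## 2. Methodology

Section 2.1 fixes the model, Section 2.2 defines the estimator, and Section 2.3 specifies its tuning parameter.

### 2.1 Model

In (1), the $X_i$ are i.i.d., and the $\varepsilon_i$ are i.i.d. and independent of the $X_i$. The error distribution enters the results only through
$$H(t)=\mathbb P(|\varepsilon_1-\varepsilon_2|\le t),\qquad H^{-1}(u)=\inf\{t\ge0:H(t)\ge u\}.$$

For $1\le r\le m$, let $U$ and $V$ contain the leading $r$ left and right singular vectors of $A_0$. Put $A_r=UU^\top A_0$ and $T_r=\sum_{j>r}\sigma_j(A_0)$. For $q\in[0,1]$, let
$$\mathcal B_q(R_q)=\Big\{A:\sum_j\sigma_j(A)^q\le R_q\Big\},$$
where $q=0$ means rank at most $R_0$.

### 2.2 New Estimation Method: Standardized Rank Matrix Lasso

Discard the $k=\lceil\sqrt{nM}\rceil$ observations with the largest $\|X_i\|_F$, breaking ties at random. Relabel the others $1,\dots,N$ in their original order, where $N=n-k$. Define
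$$\theta=\frac1m\sum_{i=1}^N\|X_i\|_F^2,\qquad D_1=I+\frac1\theta\sum_{i=1}^NX_iX_i^\top,\qquad D_2=I+\frac1\theta\sum_{i=1}^NX_i^\top X_i .$$
If $\theta=0$, set $\widehat A=0$. Otherwise, introduce the norm and its dual
$$\|A\|_D=\|D_1^{1/2}AD_2^{1/2}\|_1,\qquad \|B\|_D^*=\|D_1^{-1/2}BD_2^{-1/2}\|_{\rm op}.$$
The estimator is any
$$\widehat A\in\arg\min_A\{Q(A)+\lambda\|A\|_D\},\qquad Q(A)=\frac1{N(N-1)}\sum_{i\ne j}|y_i-y_j-\langle X_i-X_j,A\rangle| . \tag{2}$$

After a linear change of variables, (2) is the rank matrix lasso with covariates $D_1^{-1/2}X_iD_2^{-1/2}$. The same solvers therefore apply. The weights are modeled on the smoothed empirical weights of Foygel et al. (2011) for matrix completion, where they are diagonal. They play the role of the self-normalizing lasso loadings of Belloni et al. (2012).

### 2.3 The Choice of the Tuning Parameter

Let $R_i$ be the rank of $\varepsilon_i$ among the retained errors, with ties broken by independent uniform variables. Put $s_{ij}={\rm sign}(R_i-R_j)$ and
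$$\Xi=\frac1{N(N-1)}\sum_{i\ne j}s_{ij}(X_i-X_j)=\frac2{N(N-1)}\sum_{i=1}^N(2R_i-N-1)X_i .$$
The identity $|x|=x+2(-x)_+$ gives
$$Q(A_0+\Delta)-Q(A_0)=-\langle\Xi,\Delta\rangle+\Psi(\Delta), \tag{3}$$
where
$$\Psi(\Delta)=\frac2{N(N-1)}\sum_{i\ne j}\big(s_{ij}\langle X_i-X_j,\Delta\rangle-|\varepsilon_i-\varepsilon_j|\big)_+\ge0 .$$

The trimming and the weights do not involve the responses. Hence $(R_i)$ is a uniform permutation independent of the retained covariates, and the pivotal tuning of Wang et al. (2020) and Cui et al. (2023) remains available. Let $G$ be the conditional distribution function of $\|\Xi\|_D^*$ given these covariates. For $\alpha_0\in(0,1)$, we take
$$\lambda^*=\max\{2G^{-1}(1-\alpha_0),\ \sqrt\theta/N\}. \tag{4}$$

## 3. Non-asymptotic Properties

We begin with a deterministic result that takes the place of Theorem 1 of Cui et al. (2023).

**Theorem 1** *Let $K\ge1$, $L=15K^3$ and $\lambda>0$, and let $\rho>0$ satisfy $\rho\ge T_r/\sqrt r$. Suppose that:*

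*(i) $\lambda\ge2\|\Xi\|_D^*$;*

*(ii) $\|D_1U\|_{\rm op}\le K$, $\|D_2V\|_{\rm op}\le K$, $\|A_0-A_r\|_D\le KT_r$, and $\max(\|U^\top\Xi\|_F,\|\Xi V\|_F)\le K\lambda\sqrt r$;*

*(iii) $\Psi(\Delta)>L\lambda\sqrt r\rho$ whenever $\|\Delta\|_F=\rho$ and $\|\Delta\|_1\le L\sqrt r\rho$.*

*Then $\|\widehat A-A_0\|_F<\rho$.*

The theorem requires no bound on $\|\Xi\|_{\rm op}$, $\|D_1\|_{\rm op}$ or $\|D_2\|_{\rm op}$. With heavy-tailed covariates these quantities can be too large. Condition (ii) only concerns directions determined by $A_0$, which do not depend on the sample.

### 3.1 Matrix Regression

We impose two conditions on the covariates, with constants $\kappa>0$ and $\gamma\in(0,1]$.

**Assumption 2** *For every $B$, $\mathbb E\langle X_1,B\rangle^2\le\kappa^2\|B\|_F^2$.*

**Assumption 3** *For every $B$ with $\|B\|_1\le\sqrt{n/M}\,\|B\|_F$,*
$$\mathbb P\big(|\langle X_1-X_2,B\rangle|\ge\gamma\kappa\|B\|_F\big)\ge\gamma .$$

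**Remark 4** Assumption 3 is a small-ball condition in the sense of Mendelson (2015). Under Assumption 2, it follows from $\mathbb E|\langle X_1-X_2,B\rangle|\ge c\kappa\|B\|_F$ by the Paley–Zygmund inequality. For sub-Gaussian covariates, it follows in the same way from a restricted eigenvalue bound on the stated cone. Both assumptions hold, for example, for spherical multivariate $t$ covariates with any fixed number of degrees of freedom above two.

Our main result is the following.

**Theorem 5** *Suppose that Assumptions 2–3 hold, take $\lambda=\lambda^*$, and fix $s\ge1$. There is a constant $C_0$, depending only on $\gamma$ and $s$, with the following property. For every $A_0$, every error distribution, and every $r\in\{1,\dots,m\}$ with $n\ge4C_0^2rM$, the bound*
$$\|\widehat A-A_0\|_F\le\max\left\{\frac2{\gamma\kappa}H^{-1}\Big(C_0\sqrt{\frac{rM}n}\Big),\ \frac{T_r}{\sqrt r}\right\} \tag{5}$$
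*holds*

*(a) with probability at least $1-\alpha_0-\min(M,n/M)^{-s}$, if $\alpha_0\ge M^{-s}$;*

*(b) with probability at least $1-\alpha_0-e^{-M}$, if $\|{\rm vec}(X_1)\|_{\psi_2}\le\kappa$ and $\alpha_0\ge e^{-M}$.*

**Corollary 6** *Suppose that Assumptions 2–3 hold, $\lambda=\lambda^*$ and $A_0\in\mathcal B_q(R_q)$. Let $t_0,p_0>0$ satisfy $H(t_0)\ge p_0$. There is $C=C(\gamma,s)$ such that, if*
$$n\ge CMp_0^{-2}\max\big\{1,[R_q(\kappa/t_0)^q]^{2/(2-q)}\big\},$$
*then*
$$\|\widehat A-A_0\|_F^2\le C\Big(\frac{t_0}{p_0\kappa}\Big)^{2-q}R_q\Big(\frac{m_1+m_2}n\Big)^{1-q/2} \tag{6}$$
*with the probabilities, and under the provisos, of Theorem 5(a) and (b).*

Every error distribution admits such a pair $(t_0,p_0)$. For a matrix of rank $r$, taking $p_0=1/2$ gives squared error at most $Ct_0^2rM/(\kappa^2n)$ as soon as $n\gtrsim rM$.

**Remark 7** The dependence of (6) and of its sample size condition on $(n,M,R_q)$ is that of Cui et al. (2023, Theorem 6). They assume that the density $f^*$ of $\varepsilon_1-\varepsilon_2$ satisfies $f^*(0)\ge b_1$ and $|(f^*)'|\le b_2$. This permits $t_0=b_1/b_2$ and $p_0=b_1^2/b_2$, so (6) also recovers their noise factor $b_1^{-(2-q)}$. Their entrywise bound on $A_0$ is not needed.

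**Remark 8** There are three qualifications to this comparison. First, with only two moments the failure probability beyond $\alpha_0$ is polynomially small; part (b) recovers the exponential probability for sub-Gaussian covariates. Second, we do not track the dependence of the constants on $\gamma$. Third, the proof uses Assumption 3 on a cone $\|B\|_1\le C\sqrt r\|B\|_F$, which for exactly low-rank $A_0$ is wider than their restricted set.

### 3.2 Self-Normalization

The following inequality determines the size of $\lambda^*$.

**Theorem 9** *Let $M\ge2$, and let $Z_1,\dots,Z_N$ be independent copies of a real symmetric $M\times M$ random matrix $Z$ that has the same law as $-Z$. Suppose that*
$$\|Z\|_F\le1,\qquad N\,\mathbb E\langle Z,B\rangle^2\le\|B\|_F^2/M\quad\text{for all }B. \tag{7}$$
*There is an absolute constant $C$ such that, for every $t\ge1$, with probability at least $1-M^{-t}$,*
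$$\pm\sum_{i=1}^NZ_i\preceq Ct\,I+\frac1t\sum_{i=1}^NZ_i^2 .$$

For random graphs, a phenomenon of this kind is known as concentration of the regularized Laplacian (Le et al., 2017). Theorem 9 needs no graph structure and no independence among entries.

The proof passes to a non-backtracking operator, following the use of Ihara–Bass identities by Fan and Montanari (2017), Bordenave and Collins (2019) and Benaych-Georges et al. (2020). The new step is to bound the moments of this operator from (7) alone.

The next result shows that the original estimator, with its pivotal tuning, does not satisfy Corollary 6.

**Proposition 10** *Let $m_1=m_2=m$. With probability $1/2$, let $X_1$ be a matrix of independent signs. Otherwise let $X_1=\pm m\,e_je_l^\top$, with uniform sign and position. Assumptions 2–3 then hold with $\kappa=1$ and an absolute constant $\gamma$.*

*Let the errors be standard normal, and let $A_0$ have rank one and $\|A_0\|_F=1$. Fix $\alpha_0$ and an integer $d$, and put $n=dm$. The pivotally tuned estimator $\widetilde A$ of Cui et al. (2023) satisfies $\|\widetilde A-A_0\|_F\to1$ in probability as $m\to\infty$.*

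For large $d$, Corollary 6 gives error at most $C/\sqrt d$ in the same example. All covariates here have the same Frobenius norm, so trimming by that norm alone only subsamples the data.

## 4. Conclusion and Discussion

Two moments and a small-ball condition on the covariates suffice for optimal low-rank matrix regression with arbitrary independent errors. Convexity and pivotal tuning can both be kept. This answers, for matrix regression, the question about moment conditions raised by Cui et al. (2023).

We have not treated their multivariate regression and matrix completion models, or adversarially corrupted covariates. We also do not know whether an efficient estimator can achieve failure probability $e^{-M}$ under Assumptions 2–3 alone.

## Appendix A: Proof of Theorem 1

Suppose that $\|\widehat A-A_0\|_F\ge\rho$. By convexity and (3), the point $\Delta$ on the segment from $0$ to $\widehat A-A_0$ with $\|\Delta\|_F=\rho$ satisfies
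$$\Psi(\Delta)\le\langle\Xi,\Delta\rangle+\lambda(\|A_0\|_D-\|A_0+\Delta\|_D). \tag{8}$$

Let $P_1$ and $P_2$ be the orthogonal projections onto the column spaces of $D_1^{1/2}U$ and $D_2^{1/2}V$. Put $\Pi_j=D_j^{-1/2}P_jD_j^{1/2}$. Then
$$\Pi_1=U(U^\top D_1U)^{-1}U^\top D_1,\qquad \|P_1D_1^{1/2}\|_{\rm op}=\|(U^\top D_1U)^{-1/2}U^\top D_1\|_{\rm op},$$
and similarly for $j=2$. Since $D_j\succeq I$, condition (ii) gives $\|\Pi_j\|_{\rm op}\le K$ and $\|P_jD_j^{1/2}\|_{\rm op}\le K$.

Write $\Delta=\Delta'+\Delta''$, where
$$\Delta'=\Pi_1\Delta+(I-\Pi_1)\Delta\Pi_2^\top,\qquad \Delta''=(I-\Pi_1)\Delta(I-\Pi_2)^\top .$$
The first term of $\Delta'$ has columns in the span of $U$ and Frobenius norm at most $K\rho$. The second has rows in the span of $V$ and Frobenius norm at most $2K^2\rho$. By (i) and (ii),
$$\|\Delta'\|_1\le3K^2\sqrt r\rho,\qquad \langle\Xi,\Delta\rangle\le3K^3\lambda\sqrt r\rho+\tfrac\lambda2\|\Delta''\|_D .$$

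Next apply the inequality $\|B\|_1\ge\|P_1BP_2\|_1+\|(I-P_1)B(I-P_2)\|_1$ to $B=D_1^{1/2}(A_r+\Delta)D_2^{1/2}$. It gives
$$\|A_r+\Delta\|_D\ge\|A_r\|_D-K^2\sqrt r\rho+\|\Delta''\|_D .$$
Since $\|A_0-A_r\|_D\le K\sqrt r\rho$, we obtain
$$\|A_0\|_D-\|A_0+\Delta\|_D\le3K^2\sqrt r\rho-\|\Delta''\|_D .$$

Substitution in (8) yields
$$\Psi(\Delta)+\tfrac\lambda2\|\Delta''\|_D\le6K^3\lambda\sqrt r\rho .$$
Because $\Psi\ge0$ and $\|\cdot\|_1\le\|\cdot\|_D$, it follows that $\|\Delta\|_1\le15K^3\sqrt r\rho$. The bound on $\Psi(\Delta)$ now contradicts (iii). ∎

## Appendix B: Proof of Theorem 5

Put $\eta=\sqrt{M/n}$ and $\omega=\min(M,n/M)$. Constants $C$ depend only on $\gamma$ and $s$. The constant $C_0$ is chosen last. Since $\eta\le1/(2C_0)$ and $k\ge2C_0M$, we may assume that $\eta$ is small, $k/M$ is large, $k\le\gamma n/8$ and $\omega\ge2$.

**Lemma 11** *Condition on the indices, covariates and tie-breaking variables of the discarded observations. Outside an event of probability $2e^{-k/6}$, the retained covariates are conditionally i.i.d. and satisfy*
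$$\mathbb E\langle X_1,B\rangle^2\le2\kappa^2\|B\|_F^2,\qquad \|X_1\|_F^2\le2\kappa^2m_1m_2n/k .$$
*The event in Assumption 3 has conditional probability at least $\gamma/2$. The retained errors keep their law and remain independent of the covariates.*

**Proof** Let $F$ be the distribution function of $\|X_1\|_F$, and let $u_i$ be the uniform tie-breaking variables. The variables
$$w_i=(1-u_i)F(\|X_i\|_F-)+u_iF(\|X_i\|_F)$$
are i.i.d. uniform, and the $k$ largest are discarded. Let $1-\mu$ be the $k$-th largest. Binomial Chernoff bounds give $k/(2n)\le\mu\le2k/n$, except with probability $2e^{-k/6}$.

The retained observations are conditionally i.i.d. from the original law given $\{w<1-\mu\}$. This conditioning multiplies second moments by at most two. It lowers the probability of an event involving two observations by at most $2\mu\le\gamma/2$.

Finally, let $b$ be the smallest discarded norm. Under the original law, $\mathbb P(\|X_1\|_F\ge b)\ge\mu$. Markov's inequality gives $b^2\le\kappa^2m_1m_2/\mu$. ∎

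**Lemma 12** *For $p\ge1$ and any seminorm, which may depend on the covariates,*
$$\mathbb E(\|\Xi\|^p\mid X)\le(6/N)^p\,\mathbb E\Big(\Big\|\sum_{i=1}^Na_iX_i\Big\|^p\,\Big|\,X\Big).$$

**Proof** Let $J=\lfloor N/2\rfloor$. By Hoeffding's representation of a U-statistic, $\Xi$ is the average of
$$J^{-1}\sum_{l=1}^Js_{i_lj_l}(X_{i_l}-X_{j_l})$$
over all lists of $J$ disjoint pairs. The signs within each list are independent Rademacher variables. By Jensen's inequality, a Rademacher sum over a subset has $L_p$ norm at most that of the full sum. Minkowski's inequality and $2/J\le6/N$ finish the proof. ∎

We work conditionally as in Lemma 11. Define
$$\nu=2\kappa\sqrt{NM},\qquad Z_i=\frac{a_i}\nu\begin{pmatrix}0&X_i\\X_i^\top&0\end{pmatrix},\qquad \Sigma=\sum_{i=1}^NZ_i^2 .$$
Lemma 11 shows that (7) holds and that $\|Z_i\|_F^2\le M/k\le\eta$. Summing (7) over $B=e_jx^\top$, $j\le M$, gives $\mathbb E\Sigma\preceq I$. Also,
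$$D:={\rm diag}(D_1,D_2)=I+(\nu^2/\theta)\Sigma .$$

**Step 1: the scale $\theta$.** Apply the small-ball bound to each coordinate matrix. This gives
$$\tfrac14\gamma^3\kappa^2m_1m_2\le\tfrac12\mathbb E\|X_1-X_2\|_F^2\le\mathbb E\|X_1\|_F^2\le2\kappa^2m_1m_2 .$$
Thus $\gamma^3\nu^2/32\le\mathbb E\theta\le\nu^2/2$. By Chernoff's inequality for bounded nonnegative variables, the event
$$\mathcal E=\{\gamma^3\nu^2/64\le\theta\le\nu^2\}$$
fails with probability at most $2e^{-\gamma^3k/128}$. For large $C_0$, this probability and that of Lemma 11 are each at most $e^{-sM}$.

**Step 2: the tuning parameter.** Condition (i) holds with probability at least $1-\alpha_0$ by (4). Let
$$Y=\Big\|(I+\Sigma)^{-1/2}\Big(\sum_iZ_i\Big)(I+\Sigma)^{-1/2}\Big\|_{\rm op}.$$
Theorem 9 gives $\mathbb P(Y>Ct)\le M^{-t}$ for all $t\ge1$. Hence $\|Y\|_{L_p}\le C(1+p/\log M)$.

On $\mathcal E$ we have $D\succeq I+\Sigma$, so $\|\sum_ia_iX_i\|_D^*\le\nu Y$. Lemma 12 and Markov's inequality with $p=2s\log M$ give
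$$\mathbb P(\mathcal E,\ \|\Xi\|_D^*>C\nu/N)\le M^{-2s}.$$
By Markov's inequality again, the conditional probability of this event given the covariates exceeds $\alpha_0\ge M^{-s}$ with probability at most $M^{-s}$. Outside that exception, on $\mathcal E$,
$$\gamma^{3/2}\nu/(8N)\le\lambda^*\le C\nu/N\le3C\kappa\eta . \tag{9}$$

**Step 3: condition (ii).** Let $\bar U={\rm diag}(U,V)$ and $S_i=(Z_i^2-\mathbb EZ_i^2)\bar U$. Then $\|S_i\|_{\rm op}\le\eta$. Since $N\mathbb EZ_1^4\preceq\eta I$,
$$\sum_i\mathbb ES_i^\top S_i\preceq\eta I_{2r},\qquad \sum_i\mathbb ES_iS_i^\top\preceq\eta I_M,$$
and the second sum has trace at most $2r\eta$. Apply Lemma 16 with $V_1=\sum_i\mathbb ES_iS_i^\top$, $V_2=\eta I_{2r}$ and $t=2$. It gives $\|\Sigma\bar U\|_{\rm op}\le3$, except with probability $16re^{-1/\eta}$.

If $T_r>0$, let $u_j,v_j$ be the singular vectors of $A_0$ and put
$$W=\frac1{2T_r}\sum_{j>r}\sigma_j(A_0)\,{\rm diag}(u_ju_j^\top,v_jv_j^\top).$$
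This matrix is positive semidefinite with trace one, and
$$\|A_0-A_r\|_D\le\sum_{j>r}\sigma_j(A_0)\|D_1^{1/2}u_j\|_2\|D_2^{1/2}v_j\|_2\le T_r\,{\rm tr}(WD).$$
The variable ${\rm tr}(W\Sigma)$ has mean at most one and is a sum of independent terms in $[0,\eta]$. It therefore exceeds $3$ with probability at most $e^{-1/\eta}$. Since $r\le\eta^{-2}$ and $\eta$ is small, both exceptional probabilities are at most $\eta^{2s}\le\omega^{-s}$.

The sum $\sum_iZ_i\bar U$ has expected Frobenius norm at most $\sqrt{2r}$ and weak variance at most $1/M$. Its terms have norm at most $\sqrt\eta$. With $p=2s\log\omega$, Lemma 17 bounds the $L_p$ norm of its Frobenius norm by
$$C\big(\sqrt{2r}+\sqrt{p/M}+p\sqrt\eta\big)\le C'\sqrt r .$$
Lemma 12 and Markov's inequality now give
$$\max(\|U^\top\Xi\|_F,\|\Xi V\|_F)\le C\sqrt r\,\nu/N,$$
except with probability $\omega^{-s}$. Together with $\mathcal E$ and (9), these bounds establish (ii) with $K=K(\gamma,s)$.

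**Step 4: condition (iii).** Fix $\rho$ strictly larger than the right side of (5). Put $\tau=\gamma\kappa\rho$, and let $\mathcal T$ be the set of matrices in (iii). For $C_0\ge L$, the small-ball bound applies on $\mathcal T$. Define
$$Y_{ij}=s_{ij}(X_i-X_j),\qquad f_\Delta(i,j)=\big(\chi_\tau(\langle Y_{ij},\Delta\rangle)-|\varepsilon_i-\varepsilon_j|\big)_+\in[0,\tau].$$
Let $\mathcal U(\Delta)$ be the average of $f_\Delta(i,j)$ over $i\ne j$. Then $\Psi\ge2\,\mathcal U$.

The matrix $Y_{12}$ has the symmetric law of $X_1-X_2$ and is independent of the errors. For $\Delta\in\mathcal T$, therefore,
$$\mathbb E\,\mathcal U(\Delta)\ge\frac\gamma4\cdot\frac\tau2H(\tau/2)\ge\frac{\gamma^2}8C_0\kappa\rho\sqrt r\,\eta .$$

Let $\Gamma=\sup_{\mathcal T}(\mathbb E\,\mathcal U-\mathcal U)$. Put $J=\lfloor N/2\rfloor$, $b=\sqrt{J/M}\ge1$ and $\tau'=2\kappa L\sqrt r\rho\,b\ge\tau$. The kernel $f_\Delta(i,j)$ is a 1-Lipschitz function of $\chi_{\tau'}(\langle Y_{ij},\Delta\rangle)$ that vanishes at zero. Hoeffding's representation, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give
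$$\mathbb E\Gamma\le\frac2J\,\mathbb E\sup_{\Delta\in\mathcal T}\sum_{l=1}^Ja_l\chi_{\tau'}(\langle Y_{l,J+l},\Delta\rangle)\le C\kappa\rho\sqrt r\,\eta .$$
The last inequality is Lemma 15, applied to $Y_{l,J+l}/(2\kappa)$ and $\Delta/(L\sqrt r\rho)$.

Changing one observation, together with its tie-breaking variable, changes $\Gamma$ by at most $2\tau/N$. By the bounded difference inequality, $\Gamma\le\mathbb E\Gamma+\tau\sqrt{2sM/N}$ except with probability $e^{-sM}$. In that case,
$$\inf_{\mathcal T}\Psi\ge(\gamma^2C_0/4-C)\,\kappa\rho\sqrt r\,\eta .$$
By (9), this exceeds $L\lambda^*\sqrt r\rho$ when $C_0$ is large.

**Step 5: part (a).** Apart from the failure of (i), we have excluded seven events, each of probability at most $\omega^{-s}$. Running the argument with $s+3$ in place of $s$ makes their total at most $\omega^{-s}$. Apply Theorem 1, and let $\rho$ decrease to the right side of (5).

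**Step 6: part (b).** After trimming, $\mathbb E\exp(\langle X_1,B\rangle^2/\kappa^2)\le4$ whenever $\|B\|_F\le1$. For a unit vector $x$, each coordinate of $\nu Z_1x$ has the form $\pm\langle X_1,B\rangle$ with $\|B\|_F\le1$. Jensen's inequality and independence give
$$\mathbb E\exp(4Nx^\top\Sigma x)\le4^N .$$
A $1/4$-net of size $9^M$ then shows that $\|\Sigma\|_{\rm op}\le2$, except with probability $9^Me^{-2N}\le e^{-3M}$.

The variable $x^\top(\sum_iZ_i)x$ has sub-Gaussian norm at most $C/\sqrt M$. The same net shows that $\|\sum_iZ_i\|_{\rm op}$ has $L_{4M}$ norm at most $C$. By Lemma 12, $\|\Xi\|_{\rm op}\le C\nu/N$ except with probability $e^{-4M}$.

Since $\|\Xi\|_D^*\le\|\Xi\|_{\rm op}$ and $\alpha_0\ge e^{-M}$, the argument of Step 2 gives (9) on $\mathcal E$, outside an event of probability $e^{-3M}$. The two operator-norm bounds then imply (ii). Use Steps 1 and 4 with $s=3$. The total exceptional probability is at most $\alpha_0+6e^{-3M}\le\alpha_0+e^{-M}$. ∎

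## Appendix C: Proof of Corollary 6

We first recall a standard comparison for differences of i.i.d. variables (cf. Alon and Yuster, 1995). For $0<t\le t_0$, put $p_l=\mathbb P(\varepsilon_1\in[lt,(l+1)t))$. Then
$$H(t_0)\le\sum_{|l-l'|\le\lceil t_0/t\rceil}p_lp_{l'}\le\frac{5t_0}t\sum_lp_l^2\le\frac{5t_0}tH(t).$$
Hence $H^{-1}(u)\le5t_0u/p_0$ for $0<u\le p_0/5$.

Put $\delta=t_0\eta/(p_0\kappa)$, $x=R_q\delta^{-q}$ and $r=\min\{m,\max(1,\lceil x\rceil)\}$. We have
$$x\eta^2/p_0^2=R_q(\kappa/t_0)^q(\eta/p_0)^{2-q},$$
so the sample size condition ensures $C_0\sqrt r\,\eta\le p_0/5$. At most $x$ singular values of $A_0$ exceed $\delta$. The others sum to at most $\delta^{1-q}R_q=x\delta$.

If $x\ge1$, then $r\le2x$ and $T_r/\sqrt r\le\sqrt x\,\delta$. Theorem 5 gives $\|\widehat A-A_0\|_F\le C\sqrt x\,\delta$, which is (6).

If $x<1$, then $r=1$ and $\|A_0\|_1\le x\delta$. On the event constructed in Appendix B, condition (ii) gives $\|A_0\|_D\le K\|A_0\|_1$. Inequality (8) holds for $\Delta=\widehat A-A_0$, and with (i) it gives $\|\Delta\|_D\le4\|A_0\|_D$. Thus $\|\Delta\|_F\le4Kx\delta\le4K\sqrt x\,\delta$. ∎

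## Appendix D: Proof of Theorem 9

Constants in this appendix are absolute. Condition (7) implies
$$N\mathbb E[{\rm vec}(Z){\rm vec}(Z)^\top]\preceq I/M,\qquad N\mathbb EZ^2\preceq I,\qquad N\mathbb E\|Z\|_F^2\le M. \tag{10}$$

Consider $w\ge4$ positions on a cycle, and a partition $\pi$ of them in which adjacent positions lie in different blocks. Two blocks are *neighbors* if they contain adjacent positions. A block is *branching* if it has at least two positions and at least three distinct neighbors. Let $h(\pi)$ be the number of branching blocks.

Give each singleton a deterministic matrix of Frobenius norm at most one. Give each other block an independent copy of $Z$, used at all of its positions. Let $W_j$ be the matrix at position $j$, and let $v(\pi)$ count the nonsingleton blocks. Define
$$\Theta(\pi)=N^{v(\pi)}\,\mathbb E\,{\rm tr}(W_1\cdots W_w).$$

The next proof writes a graph sum as a product of operators, a device used by Mingo and Speicher (2012).

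**Lemma 13** $|\Theta(\pi)|\le M^{-h(\pi)/12}$.

**Proof** Expand the trace, with one summation index for each edge of the cycle. By independence, the summand factors over blocks. A block of size $b\ge2$ contributes an entry of the tensor $\mathcal K=N\mathbb EZ^{\otimes b}$. If $Z'$ is an independent copy of $Z$, then
$$\|\mathcal K\|_F^2=N^2\mathbb E\langle Z,Z'\rangle^b\le N^2\mathbb E\langle Z,Z'\rangle^2\le(N/M)\mathbb E\|Z'\|_F^2\le1 .$$

Fix an ordering of the blocks, and direct each edge from its earlier block to its later block. Attach a copy of $\mathbb R^M$ to each edge. View the tensor of a block as a map from the tensor product over its incoming edges to the tensor product over its outgoing edges.

Then $\Theta(\pi)$ is the composition of these maps, each tensored with the identity on the edges that pass over its block. Hence $|\Theta(\pi)|$ is at most the product of their operator norms. Each norm is at most one, by the Frobenius bounds.

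Call a nonsingleton block *good* if one of its positions has two outgoing edges and another has an incoming edge, or if the same holds with the directions reversed. We claim that a good block has operator norm at most $M^{-1/2}$. By transposition, it suffices to treat the first case.

Up to permutations of tensor factors, the map is $\mathcal K=N\mathbb E[{\rm vec}(Z)\otimes\Phi]$. Here $\Phi$ is a tensor product of factors ${\rm vec}(Z)$, $Z$ and ${\rm vec}(Z)^\top$, each of operator norm at most one. At least one factor is $Z$ or ${\rm vec}(Z)^\top$, so (10) gives $N\mathbb E\Phi^\top\Phi\preceq I$.

Let $x$ and $y$ be unit input and output vectors, and reshape $y$ as a matrix $Y$ with $M^2$ rows. By Cauchy–Schwarz and (10),
$$|\langle y,\mathcal Kx\rangle|\le\big(N\mathbb E\|Y^\top{\rm vec}(Z)\|_2^2\big)^{1/2}\big(N\mathbb E\|\Phi x\|_2^2\big)^{1/2}\le M^{-1/2}.$$
This proves the claim.

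Now order the blocks uniformly at random. In a branching block, fix a position. It meets at most two neighbors, and there is a further neighbor that it does not meet. With probability at least $1/6$, the former all lie on one side of the block in the ordering and the latter lies on the other side. The block is then good. Some ordering therefore has at least $h(\pi)/6$ good blocks. ∎

Mark two nonadjacent positions. Let $\mathcal P$ be the set of partitions as above whose singletons are exactly the two marked positions.

**Lemma 14** $\sum_{\pi\in\mathcal P}|\Theta(\pi)|\le CM(Cw/\log M)^w$.

**Proof** Given $\pi$, let $\pi'$ be obtained by breaking every branching block into singletons. Put $h=h(\pi)$, $h'=h(\pi')$ and $g=h+h'$.

*Size of a term.* Condition on the matrices of the branching blocks of $\pi$, factor out their Frobenius norms, and apply Lemma 13 to $\pi'$. Since $N\mathbb E\|Z\|_F^b\le M$ for $b\ge2$, we obtain $|\Theta(\pi)|\le M^{h-h'/12}$. Combining this with Lemma 13 for $\pi$ gives
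$$|\Theta(\pi)|\le(M^{-h/12})^{13/14}(M^{h-h'/12})^{1/14}=M^{-g/168}. \tag{11}$$

*Structure of a partition.* The neighbor graph of $\pi$ is connected. Delete from it the branching blocks and the two marked singletons. Every remaining block had at most two neighbors. Hence every remaining component is a path, and only the end blocks of a path can neighbor a deleted block. Call these paths *threads*.

The positions of a thread form a union of maximal arcs of the cycle. Each arc is flanked at both ends by a singleton of $\pi'$. Call a thread *revisited* if it has at least two arcs.

There are at most $h'+1$ revisited threads. To see this, suppose first that a thread has at least three distinct flanking positions. If it consists of one block, that block is branching in $\pi'$. Otherwise one of its end blocks meets two singletons and its neighbor in the thread, and so is branching in $\pi'$. If instead a revisited thread has at most two flanking positions, then its arcs and these positions cover the cycle, and it is the only thread.

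*Counting.* Fix $(h,h')$ and orient the cycle. Number the blocks consecutively along each thread. For a thread with a single arc, start from the end at which that arc begins. The partition is determined by the following data.

- For each unmarked position, a label giving its branching block, its revisited thread, or neither. There are at most $(g+2)^w$ choices, and the labels determine all arcs.
- For each position in an arc, one bit. At the first position, it records which end of the thread is entered. At later positions, it records whether the block number rises or falls by one. There are at most $2^w$ choices.
- The numbers of blocks in the revisited threads. These are positive integers with sum at most $w$, so there are at most $2^w$ choices.

By (11),
$$\sum_{\pi\in\mathcal P}|\Theta(\pi)|\le\sum_{g\ge0}(g+1)\{4(g+2)\}^wM^{-g/168}.$$
Finally, $(g+2)^wM^{-(g+2)/336}\le(336w/\log M)^w$, and $\sum_g(g+1)2^{-g/336}<\infty$. ∎

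**Proof of Theorem 9**

**Step 1: small summands.** The matrices $Z_i\mathbf 1\{\|Z_i\|_F<1/M\}$ are centered. Their quadratic forms at a fixed unit vector are bounded by $1/M$ and have total variance at most $1/M$. By Bernstein's inequality, the sum of these forms exceeds $y\ge3$ in absolute value with probability at most $2e^{-3My/4}$. A $1/4$-net shows that the sum of these matrices has norm at most $Ct$, except with probability $M^{-t}/2$.

It remains to prove the assertion for the other summands, with failure probability $M^{-t}/2$. They still satisfy (7). We may thus assume that $Z=0$ or $\|Z\|_F\ge1/M$. By (10), $N\,\mathbb P(Z\ne0)\le M^3$.

**Step 2: the non-backtracking operator.** On the indices with $Z_i\ne0$, define the block matrix
$$\mathbb B_{ij}=Z_j\mathbf 1\{i\ne j\}.$$
Let $\varrho$ be its spectral radius, with $\varrho=0$ if there are no such indices. For real $|z|\ge2$, put $F(z)=\sum_iZ_i(zI+Z_i)^{-1}$.

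Suppose that $F(z)x=x$ with $x\ne0$. The vectors $x_i=(zI+Z_i)^{-1}x$ then satisfy
$$\sum_{j\ne i}Z_jx_j=x-Z_ix_i=zx_i,$$
so $z$ is an eigenvalue of $\mathbb B$. The symmetric matrix $F(z)$ is continuous in $z$ and tends to zero as $|z|\to\infty$. Consequently, $F(\pm z)\preceq I$ whenever $z\ge2$ and $z>\varrho$.

For $|y|\le1$, we have $y/(z+y)\ge y/z-y^2/\{z(z-1)\}$. Applying this to the eigenvalues of $\pm Z_i$ gives
$$\pm\sum_iZ_i\preceq zI+\frac1{z-1}\sum_iZ_i^2\qquad(z\ge2,\ z>\varrho). \tag{12}$$

**Step 3: the spectral radius.** Let $\ell=\lceil t\log M\rceil$. Then
$$\varrho^{2\ell}\le\|\mathbb B^\ell\|_F^2=\sum_{i=1}^N\mathbf 1\{Z_i\ne0\}\sum_{\alpha,\beta=1}^M\sum_{\mathbf i,\mathbf j}{\rm tr}\big(e_\alpha e_\alpha^\top Z_{i_1}\cdots Z_{i_\ell}\,e_\beta e_\beta^\top Z_{j_\ell}\cdots Z_{j_1}\big).$$
Here $\mathbf i,\mathbf j\in\{1,\dots,N\}^\ell$ each have distinct consecutive entries, with $i_1\ne i$, $j_1\ne i$ and $i_\ell=j_\ell$.

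Fix $\alpha,\beta,\mathbf i,\mathbf j$. If $i$ occurs in $\mathbf i$ or $\mathbf j$, the indicator does not change the term. Otherwise it is independent of the trace. Summation over $i$ therefore multiplies the expected trace by a number in $[0,2\ell+M^3]$.

The expected trace vanishes if some index occurs exactly once in $(\mathbf i,\mathbf j)$. In all other cases, equality of indices defines a partition in $\mathcal P$ with $w=2\ell+2$, where the two coordinate projections occupy the marked positions. Each partition arises from at most $N^{v(\pi)}$ choices of indices.

We have $w\le8t\log M$, $M\le e^\ell$ and $t\le2\ell$. Lemma 14 thus gives
$$\mathbb E\varrho^{2\ell}\le(2\ell+M^3)M^2\cdot CM(Ct)^{2\ell+2}\le(C_1t)^{2\ell}$$
for an absolute constant $C_1\ge1$. Hence $\mathbb P(\varrho\ge eC_1t)\le e^{-2\ell}\le M^{-t}/2$. Take $z=eC_1t$ in (12). ∎

## Appendix E: Proof of Proposition 10

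Direct calculation gives $\mathbb E\langle X_1,B\rangle^2=\|B\|_F^2$. Assumption 3 follows from the Paley–Zygmund inequality on the event that $X_1$ and $X_2$ are both sign matrices.

The estimator $\widetilde A$ minimizes $Q(A)+\lambda\|A\|_1$ over a set containing zero, using all $n$ observations. Its $\lambda$ is twice the conditional $(1-\alpha_0)$-quantile of $\|\Xi\|_{\rm op}$. Therefore
$$\lambda\|\widetilde A\|_1\le Q(0),\qquad \mathbb EQ(0)\le2,\qquad \mathbb P(\lambda\le2y)\le\frac{\mathbb P(\|\Xi\|_{\rm op}\le y)}{1-\alpha_0}.$$
It suffices to show that $\|\Xi\|_{\rm op}\to\infty$ in probability, since then $\|\widetilde A\|_1\to0$.

Write $\Xi=(2/n)\sum_i\xi_iX_i$ with $\xi_i=(2R_i-n-1)/(n-1)$, and condition on the ranks. For large $n$, at least $n/3$ of the scores satisfy $|\xi_i|\ge1/2$. Call a covariate with one nonzero entry a spike. Choose the first row containing the most spikes with $|\xi_i|\ge1/2$, and let $J$ be their number.

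When order $m$ balls are placed uniformly in $m$ bins, the maximum load is of order $\log m/\log\log m$ in probability (Raab and Steger, 1998). Thus $J\to\infty$ in probability. With probability tending to one, the chosen row also contains at most $\log m$ spikes in total. Their columns are independent and uniform, so they are distinct with probability tending to one.

The spikes then contribute Euclidean norm at least $m\sqrt J/2$ to this row of $\sum_i\xi_iX_i$. The contribution of the sign matrices has expected squared norm at most $nm$. Hence $\|\Xi\|_{\rm op}\ge\sqrt J/d-O_{\mathbb P}(1)\to\infty$. ∎

## Appendix F: Collection of Lemmas

The first lemma uses the Gaussian variational method of Catoni and Giulini (2017) and Zhivotovskiy (2024). We encode the matrix $B$ in the covariance of the smoothing distribution.

**Lemma 15** *Let $Y_1,\dots,Y_J$ be independent $m_1\times m_2$ random matrices with $\mathbb E(u^\top Y_lv)^2\le\|u\|_2^2\|v\|_2^2$ for all $u,v$. There is an absolute constant $C$ such that, for every $b>0$,*
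$$\mathbb E\sup_{\|B\|_1\le1}\sum_{l=1}^Ja_l\chi_b(\langle Y_l,B\rangle)\le C(J/b+Mb).$$

**Proof** Write $\chi=\chi_1$. Let $B=U_B\Lambda V_B^\top$ be a singular value decomposition, with $\|B\|_1\le1$. Let $\mu_B$ be the centered Gaussian law of $(u,v)\in\mathbb R^M$ with covariance
$$\frac1MI+\binom{U_B}{V_B}\Lambda\binom{U_B}{V_B}^{\!\top}.$$
This covariance dominates $I/M$ and has trace at most three. Hence
$$\int uv^\top d\mu_B=B,\qquad \int\|u\|_2^2\|v\|_2^2\,d\mu_B\le7,\qquad {\rm KL}(\mu_B\|\mu_0)\le M .$$

Fix $Y_l$, and put $g_l=u^\top Y_lv/b$ and $x=\int g_l^2\,d\mu_B$. Gaussian hypercontractivity for quadratic polynomials gives $\int g_l^4\,d\mu_B\le81x^2$. By the Paley–Zygmund inequality,
$$\int\chi(g_l)^2\,d\mu_B\ge\min(x,1)/648 .$$
We also have
$$\Big|\chi\Big(\int g_l\,d\mu_B\Big)-\int\chi(g_l)\,d\mu_B\Big|\le2\min(x,1).$$
For $x>1$ this is immediate. For $x\le1$, the mean lies in $[-1,1]$ and $|y-\chi(y)|\le y^2$. Combining the two bounds gives
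$$a_l\chi(\langle Y_l,B\rangle/b)\le\int f_l\,d\mu_B,\qquad f_l=a_l\chi(g_l)+1296\,\chi(g_l)^2 .$$

Let $c=1/1297$, so that $|cf_l|\le|\chi(g_l)|\le1$. For fixed $(u,v)$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives
$$\mathbb Ee^{cf_l}\le\exp(2\|u\|_2^2\|v\|_2^2/b^2).$$
Thus the random variable
$$\Phi=\int\exp\Big(c\sum_lf_l-2J\|u\|_2^2\|v\|_2^2/b^2\Big)d\mu_0$$
has expectation at most one. The variational formula for relative entropy gives, simultaneously for all $B$,
$$c\sum_l\int f_l\,d\mu_B\le14J/b^2+M+\log\Phi .$$
Take expectations, use $\mathbb E\log\Phi\le0$, and multiply by $b/c$. ∎

**Lemma 16 (Tropp, 2015, Theorem 7.3.1)** *Let $S_i$ be independent centered matrices with $\|S_i\|_{\rm op}\le b$. Suppose that $V_1\succeq\sum_i\mathbb ES_iS_i^\top$ and $V_2\succeq\sum_i\mathbb ES_i^\top S_i$. Put $v=\max(\|V_1\|_{\rm op},\|V_2\|_{\rm op})$. For $t\ge\sqrt v+b/3$,*
$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|_{\rm op}\ge t\Big)\le\frac{4({\rm tr}V_1+{\rm tr}V_2)}v\exp\Big(\frac{-t^2/2}{v+bt/3}\Big).$$

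**Lemma 17 (Talagrand's inequality; Giné et al., 2000, Proposition 3.1)** *Let $S$ be a sum of independent centered Euclidean random vectors, each of norm at most $b$. Let $v=\sup_{\|x\|_2\le1}\mathbb E\langle S,x\rangle^2$ be its weak variance. There is an absolute constant $C$ such that, for $p\ge1$,*
$$(\mathbb E\|S\|_2^p)^{1/p}\le C\big(\mathbb E\|S\|_2+\sqrt{pv}+pb\big).$$

## References

N. Alon and R. Yuster. The 123 theorem and its extensions. *Journal of Combinatorial Theory, Series A*, 72, 1995.

A. Belloni, D. Chen, V. Chernozhukov and C. Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. *Econometrica*, 80, 2012.

F. Benaych-Georges, C. Bordenave and A. Knowles. Spectral radii of sparse random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2020.

C. Bordenave and B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Annals of Mathematics*, 190, 2019.

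T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis*, 34, 2024.

E. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57, 2011.

O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

X. Cui, L. Shi, W. Zhong and C. Zou. Robust high-dimensional low-rank matrix estimation: Optimal rate and data-adaptive tuning. *Journal of Machine Learning Research*, 24, 2023.

J. Fan, W. Wang and Z. Zhu. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *The Annals of Statistics*, 49, 2021.

Z. Fan and A. Montanari. How well do local algorithms solve semidefinite programs? In *Symposium on Theory of Computing*, 2017.

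R. Foygel, R. Salakhutdinov, O. Shamir and N. Srebro. Learning with the weighted trace-norm under arbitrary sampling distributions. In *Neural Information Processing Systems*, 2011.

E. Giné, R. Latała and J. Zinn. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 2000.

G. Huang and S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.

M. Kabanava, R. Kueng, H. Rauhut and U. Terstiege. Stable low-rank matrix recovery via null space properties. *Information and Inference*, 5, 2016.

C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures & Algorithms*, 51, 2017.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199, 2024.

S. Mendelson. Learning without concentration. *Journal of the ACM*, 62, 2015.

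I. Merad and S. Gaïffas. Robust methods for high-dimensional linear learning. *Journal of Machine Learning Research*, 24, 2023.

J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262, 2012.

S. Minsker. Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. *The Annals of Statistics*, 46, 2018.

S. Negahban and M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39, 2011.

M. Raab and A. Steger. "Balls into bins": A simple and tight analysis. In *RANDOM*, 1998.

J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

L. Wang, B. Peng, J. Bradic, R. Li and Y. Wu. A tuning-free robust and efficient approach to high-dimensional regression. *Journal of the American Statistical Association*, 115, 2020.

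N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 29, 2024.
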